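# Newton-type ν-methods without restarts: how often may one relinearize?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton–ν methods for an ill-posed equation

$$F(x)=y$$

restart a fast two-step iteration at every new linearization. We ask what happens if this iteration keeps running while the linearization is renewed, say after about $k^\gamma$ steps when the iteration count is $k$.

We work in a Hilbert scale with preconditioner $L^{-2s}$. The derivative is assumed to smooth of order $a$ and to satisfy $F'(x)=R(x)F'(x^\dagger)$, where $R$ is Hölder continuous with exponent $\beta$. For a source condition of order $0<u\le a+2s$, the answer is governed by

$$\beta_*(\gamma)=\frac{(a+s)(1-\gamma)}{a(1-\gamma)+u},\qquad 0\le\gamma<1 .$$

If $\beta\ge\beta_*(\gamma)$, the source element is small, and $\nu$ and the discrepancy parameter are large enough, then the error and the iteration count have the same order as for linear problems. For Lipschitz continuous $R$ this covers the nonlinear ν-method without any Newton loop. If $\beta<\beta_*(\gamma)$, then in every scale with polynomially growing eigenvalues there is an operator for which the iterates, started arbitrarily close to the solution, leave any prescribed ball even with exact data. Thus relinearizing more often can destroy convergence, and preconditioning lowers the regularity needed to prevent this.

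## 1 Introduction

Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a differentiable operator between real Hilbert spaces. We want to recover a solution $x^\dagger$ of the ill-posed problem

$$F(x)=y \tag{1}$$

from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, using only evaluations of $F$ and products with $F'$ and its adjoint.

Under a range invariance condition and a source condition with exponent $0<\mu\le1/2$, Landweber iteration reaches the optimal accuracy in $O(\delta^{-2/(2\mu+1)})$ steps [13]. For linear problems, the ν-methods of Brakhage [3, 12] need only $O(\delta^{-1/(2\mu+1)})$ steps, and preconditioning in Hilbert scales reduces both counts [6, 7]. The usual way to apply ν-methods to (1) is to place them inside a regularized Newton iteration such as those of [18, 20]. Egger [5] combined this with preconditioning and obtained the rates and iteration counts of the linear theory. His method discards the inner iteration after each Newton step and starts it again from the initial guess.

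For Landweber iteration the Newton loop is optional. In [5, Table 1] the version without it is the faster one in every test, whereas the ν-method appears only inside the loop. This suggests the following question.

*Can the ν-method be kept running while the linearization changes, and if so, how often may the linearization be changed?*

One might expect a more recent linearization to be always preferable. Indeed, derivatives are normally frozen to save work; see, e.g., [4, 15]. For ν-methods we find a lower bound on the time for which a linearization has to be kept. Let $F'(x)=R(x)F'(x^\dagger)$ with a $\beta$-Hölder factor $R$, and let $a,s,u$ be as in [5].

i) Suppose that the linearization made at step $k$ is kept for between $ck^\gamma$ and $Ck$ steps, $0\le\gamma<1$, and that $\beta\ge\beta_*(\gamma)$. Let $\nu>(a+u)/(2(a+s))$, let the source element be small, and let the discrepancy parameter be large. Then the error is $O(\delta^{u/(a+u)})$ after $O(\delta^{-(a+s)/(a+u)})$ steps (Theorem 1).

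ii) Suppose that $\beta<\beta_*(\gamma)$ and that the eigenvalues of the scale grow polynomially. Then every fixed schedule with spacing of order $k^\gamma$ is unstable for some operator satisfying all the other assumptions (Theorem 2).

In particular, the threshold for dropping the Newton loop altogether is $\beta=(a+s)/(a+u)$, which is the exponent in the iteration count.

We know of no earlier rate result for the ν-method applied directly to nonlinear problems. Other momentum schemes have been analysed with adaptively restricted momentum [16], or for locally convex residual functionals [14]. A safeguarded Anderson acceleration attains the rate $O(\sqrt\delta)$ under range invariance [9]. Hölder conditions on $F'$ in Hilbert scales occur in [17] for Newton methods with non-oscillating filters.

On the negative side, the heavy ball method with constant parameters can cycle on strongly convex functions [10, 19]. Our counterexample shares with [10] the idea of fitting a function to a rotating trajectory. Its mechanism is related to the resonances of multiple time stepping [2]. The Lyapunov function below combines the modified energy of the leapfrog scheme [11] with weights used for inertial dynamics with vanishing damping [1, 21].

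Section 2 defines the iteration and proves an energy identity. Section 3 collects facts on Hilbert scales. Convergence rates are derived in Section 4, and instability in Section 5. Section 6 verifies the assumptions for two examples.

## 2 Iterative regularization by ν-methods

Throughout, $\nu>1/2$. The letters $c,C$ denote generic positive constants, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.1 Linear problems

For a linear operator $T$, the ν-method is

$$x_{k+1}=x_k+\mu_{k+1}(x_k-x_{k-1})+\omega_{k+1}T^*(y^\delta-Tx_k),\qquad x_{-1}=x_0,$$

with

$$\mu_k=\frac{(k-1)(2k-3)(2k+2\nu-1)}{(k+2\nu-1)(2k+4\nu-1)(2k+2\nu-3)},\qquad
\omega_k=\frac{4(2k+2\nu-1)(k+\nu-1)}{(k+2\nu-1)(2k+4\nu-1)};$$

see [8, Section 6.3]. For exact data, $x_k-x^\dagger=P_k(T^*T)(x_0-x^\dagger)$ with polynomials $P_k$.

We have $0\le\mu_k<1$ and $c\le\omega_k\le C$. Moreover, $\mu_k=1-4\nu/k+O(k^{-2})$ and $\omega_k=4-8\nu/k+O(k^{-2})$. Hence

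$$d_k:=\frac{1-\mu_{k+1}}{1+\mu_{k+1}}=\frac{2\nu}k+O(k^{-2}),\qquad
\alpha_k:=\frac{2\omega_{k+1}}{1+\mu_{k+1}}=4+O(k^{-2}). \tag{2}$$

### 2.2 Nonlinear problems

A *schedule* is a sequence of integers $0=k_0<k_1<\dots$. Put $m_n=k_{n+1}-k_n$ and

$$F_n(x)=F(x_{k_n})+F'(x_{k_n})(x-x_{k_n}).$$

With the preconditioner $L^{-2s}$ of Section 3 and $x_{-1}=x_0$, we study

$$x_{k+1}=x_k+\mu_{k+1}(x_k-x_{k-1})+\omega_{k+1}L^{-2s}F'(x_{k_n})^*\big(y^\delta-F_n(x_k)\big),\qquad k_n\le k<k_{n+1}. \tag{3}$$

Neither the momentum nor the counter $k$ is ever reset. The choice $k_n=n$ gives the *nonlinear ν-method*. We stop at the first index $k_*=k_n$ for which

$$\|F(x_{k_n})-y^\delta\|\le\tau\delta. \tag{4}$$

The errors of (3) will satisfy a recursion of the form

$$(1+d_k)v_k-(1-d_k)v_{k-1}=-\alpha_kB_k^*r_k,\qquad v_k:=e_{k+1}-e_k, \tag{5}$$

with $e_k\in\mathcal X$, $r_k\in\mathcal Y$ and linear operators $B_k$. For such sequences let

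$$g_k=B_k^*r_k,\quad \bar v_k=\tfrac12(v_k+v_{k-1}),\quad q_k=B_ke_k-r_k,\quad V_k=\|e_{k+1}\|^2-\|e_k\|^2,$$

and define

$$\begin{aligned}
G_k&=\|\bar v_k\|^2+4(\|r_k\|^2-\|g_k\|^2),\qquad H_k=\|v_k\|^2+4\langle r_k,r_k+B_kv_k\rangle,\\
E_k&=k^2H_k+2\nu\big[(k+1-2\nu)V_k+(4\nu-1)\|e_{k+1}\|^2\big],\\
J_k&=4\langle r_k,r_k-r_{k-1}-B_kv_{k-1}\rangle+4\langle r_{k-1},r_k-r_{k-1}-B_{k-1}v_{k-1}\rangle .
\end{aligned}$$

The term $J_k$ is the change of energy caused by a change of the linear model.

**Lemma 1** *Let (5) hold at an index $k\ge1$ with $\|B_k\|\le\theta<1$. Then $G_k\asymp\|v_{k-1}\|^2+\|r_k\|^2$, $\|v_k\|^2\le CG_k$, and*

$$E_k=k^2G_k+4\nu k\langle e_k,\bar v_k\rangle+2\nu(4\nu-1)\|e_k\|^2+O\big(kG_k+(\|e_k\|+k\|q_k\|)\sqrt{G_k}\big), \tag{6}$$

$$E_k-E_{k-1}=-(4\nu-2)kG_k+(k-1)^2J_k+O\big(G_k+(k^{-1}\|e_k\|+k\|q_k\|)\sqrt{G_k}\big). \tag{7}$$

*The constants depend only on $\nu$ and $\theta$.*

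*Proof.* By (5),

$$v_k=(1-d_k)\bar v_k-\tfrac{\alpha_k}2g_k,\qquad v_{k-1}=(1+d_k)\bar v_k+\tfrac{\alpha_k}2g_k. \tag{8}$$

Together with $\|g_k\|\le\theta\|r_k\|$, this gives the first two assertions.

Let $H_k^-=\|v_{k-1}\|^2+4\langle r_k,r_k-B_kv_{k-1}\rangle$, so that $H_k^-=H_{k-1}+J_k$. Completing squares shows that $H_k$ and $H_k^-$ arise from $G_k$ on replacing $\bar v_k$ by $v_k+2g_k$ and $v_{k-1}-2g_k$, respectively. By (2) and (8), both equal $G_k+O(G_k/k)$. Furthermore,

$$H_k-H_k^-=2\langle v_k-v_{k-1}+4g_k,\bar v_k\rangle=-4d_k\|\bar v_k\|^2+2(4-\alpha_k)\langle g_k,\bar v_k\rangle .$$

Therefore

$$k^2H_k-(k-1)^2H_{k-1}=-8\nu k\|\bar v_k\|^2+2kG_k+(k-1)^2J_k+O(G_k). \tag{9}$$

Next we use

$$V_k=2\langle e_k,v_k\rangle+\|v_k\|^2,\qquad V_{k-1}=2\langle e_k,v_{k-1}\rangle-\|v_{k-1}\|^2,\qquad \langle e_k,g_k\rangle=\|r_k\|^2+\langle q_k,r_k\rangle .$$

With (8) these give $V_k=2\langle e_k,\bar v_k\rangle+O(G_k+(k^{-1}\|e_k\|+\|q_k\|)\sqrt{G_k})$, which implies (6). They also give

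$$\begin{aligned}
Z_k&:=(1+d_k)V_k-(1-d_k)V_{k-1}\\
&=(1+d_k)\|v_k\|^2+(1-d_k)\|v_{k-1}\|^2-2\alpha_k\langle e_k,g_k\rangle\\
&=4\|\bar v_k\|^2-2G_k+O\big(G_k/k+\|q_k\|\sqrt{G_k}\big).
\end{aligned}$$

From $k-1$ to $k$, the square bracket in $E_k$ changes by

$$(k+2\nu)V_k-(k-2\nu)V_{k-1}=kZ_k+O\big(k^{-1}(G_k+\|e_k\|\sqrt{G_k})\big).$$

Multiply by $2\nu$ and add (9). The terms containing $\|\bar v_k\|^2$ cancel, and (7) follows. □

For a fixed operator $B$ and a sequence $(e_k)$, write

$$(\mathcal W_Be)_k=(1+d_k)v_k-(1-d_k)v_{k-1}+\alpha_kB^*Be_k,\qquad T_k=\|e_k\|+(k+1)\big(\|Be_k\|+\|v_{k-1}\|\big),$$

with $v_{-1}=0$.

**Lemma 2** *If $\|B\|\le\theta<1$, then for $k\ge j\ge0$*

$$T_k\le C\Big(T_j+\sum_{j\le i<k}(i+1)\|(\mathcal W_Be)_i\|\Big),\qquad C=C(\nu,\theta).$$

*In particular,*

$$\sigma^t|P_k(\sigma^2)|\le C(k+1)^{-t}\qquad\text{for } 0\le\sigma\le\theta,\ 0\le t\le1. \tag{10}$$

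*Proof.* First let $(\mathcal W_Be)_k=0$ for $k\ge j$. Lemma 1 applies with $B_k=B$, $r_k=Be_k$, $q_k=0$ and $J_k=0$. The form $X^2-4\nu XY+2\nu(4\nu-1)Y^2$ is positive definite because $\nu>1/2$. By (6) there is thus an $i_0=i_0(\nu,\theta)$ such that

$$E_k\asymp k^2G_k+\|e_k\|^2\asymp T_k^2\qquad\text{for } k\ge\max(j,i_0).$$

For these $k$, (7) gives $E_k-E_{k-1}\le Ck^{-2}E_k$. After enlarging $i_0$, it follows that $E_k$ grows by at most a fixed factor from there on. Each of the at most $i_0$ earlier steps satisfies $T_{k+1}\le CT_k$. Hence $T_k\le CT_j$.

A right-hand side $f$ at index $i$ generates a homogeneous solution with $e_{i+1}=v_i=f/(1+d_i)$, so the general case follows by superposition. Finally, $e_k=P_k(\sigma^2)$ yields $(1+(k+1)\sigma)|P_k(\sigma^2)|\le C$, and hence (10). □

## 3 Hilbert scales

Let $L\ge I$ be self-adjoint in $\mathcal X$, and let $\mathcal X_t$ be the associated spaces with norms $\|x\|_t=\|L^tx\|$; see [8, Section 8.4]. We allow $L=I$. Fix $a>0$ and $-a/2<s\le0$, and put

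$$b=a+s,\qquad \vartheta=-s/b\in[0,1).$$

The following estimates are standard; cf. [7]. We write $|B|=(B^*B)^{1/2}$.

**Proposition 1** *Let $A$ be linear with $\|Ah\|\le\overline m\|h\|_{-a}$, and let $B$ be the bounded extension of $AL^{-s}$. Then*

$$\|L^{-s}|B|^\vartheta z\|\le\overline m^{\,\vartheta}\|z\|,\qquad \|L^{-s}B^*\zeta\|\le\overline m^{\,\vartheta}\|B^*\zeta\|^{1-\vartheta}\|\zeta\|^\vartheta. \tag{11}$$

*Proof.* We have $\|Bz\|\le\overline m\|L^{-b}z\|$. The Heinz inequality gives $\||B|^\vartheta z\|\le\overline m^{\,\vartheta}\|L^sz\|$, and the first estimate follows by taking adjoints. Likewise $\|L^bB^*\|\le\overline m$. Combining this with $\|L^{-s}z\|\le\|z\|^{1-\vartheta}\|L^bz\|^\vartheta$ gives the second. □

## 4 Convergence rates

### 4.1 Basic assumptions

**Assumption 1** *With $A=F'(x^\dagger)$, we require:*

(A1) *$\|Ah\|\le\overline m\|h\|_{-a}$ for all $h\in\mathcal X$.*

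(A2) *$-a/2<s\le0$, and $B=AL^{-s}$ satisfies $\|B\|\le\theta_0<1$.*

(A3) *$F$ is Fréchet differentiable on the ball $\mathcal B_\rho(x^\dagger)\subset\mathcal D(F)$.*

(A4) *On this ball, $F'(x)=R(x)A$ with bounded operators $R(x)$ such that $R(x^\dagger)=I$ and*
$$\|R(x)-R(\bar x)\|\le K\|x-\bar x\|^\beta$$
*for some $\beta\in[0,1]$. For $\beta=0$ the right-hand side means $K$.*

(A5) *$L^s(x^\dagger-x_0)=|B|^pw$ with $\|w\|\le S$, where $p=(u-s)/b$ and $0<u\le a+2s$.*

We shall often use

$$\vartheta<p\le1,\qquad 1+p=\frac{a+u}b,\qquad p-\vartheta=\frac ub .$$

**Remark 1** For $\beta=0$ these are essentially the assumptions of [5], with a strict inequality in the scaling condition. The value $s=-a/2$ is omitted because the range of $u$ is then empty.

The customary condition $F'(x)=R(x,\bar x)F'(\bar x)$ with $\|R(x,\bar x)-I\|\le C_R\|x-\bar x\|$ implies (A4) with $\beta=1$ and $K=C_R(1+C_R\rho)$. To see this, take $R(x)=R(x,x^\dagger)$ on $\overline{\mathcal R(A)}$ and $R(x)=I$ on the orthogonal complement.

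**Assumption 2** *For some $\gamma\in[0,1]$ and $c_0,c_1>0$,*

$$c_0(k_n+1)^\gamma\le m_n\le c_1(k_n+1)\qquad\text{for all }n. \tag{12}$$

*Moreover,*

$$\beta\ge\beta_*(\gamma)=\frac{(a+s)(1-\gamma)}{a(1-\gamma)+u},\qquad \nu>\frac{a+u}{2(a+s)}, \tag{13}$$

*and $\beta>0$ if $u=a+2s$.*

The last requirement is automatic for $\gamma<1$. In this section, constants depend only on $a,s,u,\nu,\beta,\gamma,\overline m,\theta_0,c_0,c_1$, unless stated otherwise.

### 4.2 A-priori estimates

The energy controls the steps of (3) only in the weak norm $\|\cdot\|_s$, whereas (A4) involves the norm of $\mathcal X$. A decomposition into frequencies bridges this gap.

**Lemma 3** *Let (A1)–(A4) hold and $\mathcal B_{\|h\|}(x)\subset\mathcal B_\rho(x^\dagger)$. If $\|Ah\|\le t$ and $\|h\|_s\le mt$ with $m\ge1$, then*

$$\|F(x+h)-F(x)-F'(x)h\|\le CK(m^{a/b}t)^\beta\,t .$$

*Proof.* For $l\ge0$ let $h_l$ be the projection of $h$ onto the spectral subspace $\{L\le2^lm^{1/b}\}$, and put $h_{-1}=0$. Then

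$$\|h_l\|\le2^{-sl}m^{a/b}t,\qquad\|A(h-h_l)\|\le\overline m\,2^{-bl}t\qquad(l\ge0).$$

Hence $\|A(h_l-h_{l-1})\|\le C2^{-bl}t$, where for $l=0$ we use $\|Ah\|\le t$. The segment from $x+h_{l-1}$ to $x+h_l$ lies within distance $\|h_l\|\le\|h\|$ of $x$. By (A4) and the mean value inequality,

$$\|F(x+h_l)-F(x+h_{l-1})-F'(x)(h_l-h_{l-1})\|\le CK(m^{a/b}t)^\beta t\;2^{-(b+s\beta)l}.$$

Since $b+s\beta\ge a+2s>0$ and $h_l\to h$, summation gives the claim. □

For $k_n\le k<k_{n+1}$, set

$$e_k=L^s(x_k-x^\dagger),\quad R_k=R(x_{k_n}),\quad B_k=R_kB,\quad r_k=F_n(x_k)-y^\delta,\quad f_k=R_k^*r_k-Be_k .$$

The operator $L^{-2s}F'(x_{k_n})^*=L^{-s}B^*R_k^*$ is bounded by (11). The iteration (3) becomes (5), that is, $(\mathcal W_Be)_k=-\alpha_kB^*f_k$. Consequently,

$$e_k=P_k(B^*B)e_0+B^*\zeta_k,\qquad\text{where }\zeta_0=0,\quad(\mathcal W_{B^*}\zeta)_k=-\alpha_kf_k. \tag{14}$$

The proof below uses (14) to bound the error, and the energy identity to bound the residual.

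**Proposition 2** *Let Assumptions 1 and 2 hold. There is a constant $\varepsilon\in(0,1/2]$ with the following property. Put $M=S/\varepsilon$ and $M_k=M(k+1)^{-1-p}$, and suppose that*

$$KM^\beta\le\varepsilon,\qquad 3M\le\rho,\qquad\tau\ge1/\varepsilon. \tag{15}$$

*Then the iterates are well defined for $k\le k_*$ and satisfy*

$$\|Be_k\|+\|v_{k-1}\|\le M_k,\qquad\|x_k-x^\dagger\|\le M(k+1)^{-u/b}. \tag{16}$$

*Moreover, $\|\zeta_k\|\le CS(k+1)^{1-p}$ for $k\le k_*$, and $\delta\le CS(k+1)^{-1-p}$ for $k<k_*$.*

*Proof.* All constants $C$ in this proof are independent of $\varepsilon$. For small $\varepsilon$, (16) holds at $k=0$ by (A5) and (11). Assume that it holds up to some $k<k_*$.

*Step 1: consistency.* Let $j\le k$ and $k_n\le j<k_{n+1}$. By (12), the numbers $k_n+1$, $j+1$ and $k_{n+1}$ are comparable. On the segment from $x^\dagger$ to $x_{k_n}$ we have $\|R(x)-I\|\le\varepsilon(k_n+1)^{-\beta u/b}$. In particular, $\|B_j\|\le\theta:=(1+\theta_0)/2$ for small $\varepsilon$. The identity

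$$r_j-Be_j=[F(x_{k_n})-y-Be_{k_n}]+(R_j-I)B(e_j-e_{k_n})+y-y^\delta$$

shows that $\|r_j-Be_j\|\le C\varepsilon(j+1)^{-\beta u/b}M_j+\delta$.

At the last $k_n\le k$ the test (4) fails, so $\tau\delta\le CM_k+\delta$. Thus $\delta\le C\varepsilon M_k$, which is the asserted bound on $\delta$. It follows that, for $j\le k$,

$$\|r_j-Be_j\|+\|q_j\|+\|f_j\|\le C\varepsilon\big((j+1)^{-\beta u/b}M_j+M_k\big)\le C\varepsilon M_j. \tag{17}$$

In particular $\|r_j\|\le CM_j$, and $G_j\le CM_j^2$ for $1\le j\le k$.

*Step 2: the error.* Let $i\le k+1$. Since $p<1$ or $\beta>0$, the first bound in (17) gives

$$\sum_{j<i}(j+1)\|f_j\|\le C\varepsilon M(i+1)^{1-p}.$$

By Lemma 2, applied to $B^*$,

$$\|\zeta_i\|+(i+1)\|B^*\zeta_i\|\le C\varepsilon M(i+1)^{1-p}.$$

This proves the bound on $\zeta_i$. With (10), (11) and (14) we obtain

$$\|e_i\|\le C\varepsilon M(i+1)^{-p},\qquad\|x_i-x^\dagger\|\le C\varepsilon M(i+1)^{-u/b}. \tag{18}$$

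For small $\varepsilon$, the second part of (16) follows at $k+1$.

*Step 3: changes of the model.* We have $J_i=0$ unless $i$ belongs to the schedule. For $i=k_{n+1}\le k$,

$$J_i=4\langle r_i,(F_{n+1}-F_n)(x_{i-1})\rangle+4\langle r_{i-1},(F_{n+1}-F_n)(x_i)\rangle .$$

Write $F_{n+1}-F_n=(F-F_n)-(F-F_{n+1})$. Each resulting Taylor remainder has an increment $h=x_j-x_{j'}$ with $k_n\le j,j'\le i$. By (16), $\|Ah\|\le2M_{k_n}$, $\|h\|_s\le m_nM_{k_n}$ and $\|h\|\le2M$. Since $3M\le\rho$, Lemma 3 applies and gives

$$|J_i|\le C\varepsilon\,m_n^{a\beta/b}\,i^{-\beta(a+u)/b}M_i^2\le C\varepsilon\,\frac{m_n}i\,M_i^2. \tag{19}$$

For the last inequality, note that $ci^\gamma\le m_n\le i$ and that

$$m\mapsto m^{a\beta/b-1}\,i^{1-\beta(a+u)/b}$$

is monotone. At $m=i$ its value is $i^{-\beta u/b}\le1$. At $m=i^\gamma$ its value is at most one because $\beta\ge\beta_*(\gamma)$.

*Step 4: the residual.* Inserting (17) and (18) into Lemma 1, we find for $1\le i\le k$

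$$|E_i-i^2G_i|\le C(\varepsilon+i^{-1})M^2i^{-2p}, \tag{20}$$

$$\Big(1+\frac{4\nu-2}i\Big)E_i\le E_{i-1}+i^2|J_i|+C(\varepsilon+i^{-1})M^2i^{-2p-1}.$$

By (13), $\kappa:=4\nu-2-2p>0$. Fix an integer $i_1\ge1$, and suppose first that $k\ge i_1$. Iterating the last inequality gives

$$k^{2p}E_k\le Ci_1^{2p}|E_{i_1}|+C\sum_{i_1<i\le k}\Big(\frac ik\Big)^\kappa\Big(i^{2+2p}|J_i|+\frac{(\varepsilon+i_1^{-1})M^2}i\Big).$$

We have $\sum_{1\le i\le k}(i/k)^\kappa i^{-1}\le C$. Since the indices in $(k_n,k_{n+1}]$ are comparable, also

$$\sum_{k_{n+1}\le k}\Big(\frac{k_{n+1}}k\Big)^\kappa\frac{m_n}{k_{n+1}}\le C .$$

By (17) and (18), the vectors $e_{i_1}$, $e_{i_1+1}$ and $r_{i_1}$ have norm at most $C\varepsilon M$. Hence $|E_{i_1}|\le Ci_1^2\varepsilon^2M^2$. Now (19) and (20) yield

$$G_k\le C\big(\varepsilon+i_1^{-1}+i_1^4\varepsilon^2\big)M_k^2 .$$

Choose first $i_1$ large and then $\varepsilon$ small, both independently of $k$. Then

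$$\|Be_{k+1}\|+\|v_k\|\le\|Be_k\|+2\|v_k\|\le C\sqrt{G_k}+C\varepsilon M_k\le M_k/4\le M_{k+1}.$$

If $k<i_1$, then (18) bounds the left-hand side by $C\varepsilon M$, which is at most $M_{i_1}\le M_{k+1}$ for small $\varepsilon$. This completes the induction. □

### 4.3 A-posteriori stopping

**Theorem 1** *Let Assumptions 1 and 2 hold. Let $KS^\beta$ and $S/\rho$ be so small, and $\tau$ so large, that (15) holds. Then for every $\delta>0$ the iteration (3), (4) terminates, and*

$$k_*\le C\Big(\frac S\delta\Big)^{\frac{a+s}{a+u}},\qquad\|x_{k_*}-x^\dagger\|\le C\tau\,S^{\frac a{a+u}}\delta^{\frac u{a+u}} .$$

*Proof.* Put $\sigma=(\delta/S)^{1/(1+p)}$. The bound on $\delta$ in Proposition 2 shows that $k_*\le C/\sigma$. Hence $\|\zeta_{k_*}\|\le CS\sigma^{p-1}$; this is trivial if $k_*=0$. By (A4) and (16),

$$\|F(x_{k_*})-y-Be_{k_*}\|\le\varepsilon\|Be_{k_*}\|,$$

so (4) gives $\|Be_{k_*}\|\le2(\tau+1)\delta$.

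By (14), (10) and the polar decomposition of $B$, we have $e_{k_*}=|B|^\vartheta z$ with

$$z=|B|^{p-\vartheta}w'+|B|^{1-\vartheta}\zeta',\qquad\|w'\|\le CS,\quad\|\zeta'\|\le CS\sigma^{p-1}.$$

Use this representation on the spectral subspace $\{|B|\le\sigma\}$. On its complement use $\||B|^{1+\vartheta}z\|=\|Be_{k_*}\|$. This gives

$$\|z\|\le CS\sigma^{p-\vartheta}+2(\tau+1)\delta\sigma^{-1-\vartheta}\le C\tau S\sigma^{u/b}.$$

The assertion follows from (11). □

Taking $L=I$, $a=1$, $s=0$, $u=2\mu$ and $k_n=n$, we obtain an accelerated counterpart of the rate theorem in [13].

**Corollary 1** *Let $\|F'(x^\dagger)\|<1$, and let (A3) and (A4) hold. Suppose that $x^\dagger-x_0=(F'(x^\dagger)^*F'(x^\dagger))^\mu w$ with $0<\mu\le1/2$ and $\|w\|$ sufficiently small. If $\beta\ge1/(2\mu+1)$, $\nu>\mu+1/2$, and $\tau$ is sufficiently large, then the nonlinear ν-method satisfies*

$$k_*=O\big(\delta^{-\frac1{2\mu+1}}\big),\qquad\|x_{k_*}-x^\dagger\|=O\big(\delta^{\frac{2\mu}{2\mu+1}}\big).$$

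**Remark 2** The orders in Theorem 1 are those of the restarted method in [5]. Any $\nu>1$ covers all admissible $u$. If $\beta\ge(a+s)/(a+u)$, every schedule with $m_n\le c_1(k_n+1)$ is allowed. For smaller $\beta$, the first condition in (13) reads

$$\gamma\ge1-\frac{\beta u}{a+s-a\beta}.$$

At $\beta=0$ this leaves the geometric schedules. The proof concerns a single trajectory, so the schedule may be chosen during the computation, subject to (12).

## 5 Instability under frequent relinearization

Between two linearizations, damping removes a fraction of order $m_n/k_n$ of the energy. Estimate (19) says that a change of the model adds less than that. We now show that, for $\beta<\beta_*(\gamma)$, the changes can add more and can do so coherently.

**Theorem 2** *Let $L$ have an orthonormal basis of eigenvectors with eigenvalues $\ell_j\asymp j^{1/d}$, $d>0$. Let $-a/2<s\le0$, $0<u\le a+2s$ and $\nu>1/2$. Fix a schedule with $m_n\asymp(k_n+1)^\gamma$, $0\le\gamma<1$, and let*

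$$0\le\beta<\beta_*(\gamma),\qquad K>0 .$$

*Then there is a continuously differentiable $F:\mathcal X\to\mathcal X$ with $F(0)=0$ and the following properties.*

(i) *Conditions (A1)–(A4) hold on all of $\mathcal X$ with $x^\dagger=0$. Moreover, $\|R(x)-I\|\le K$ and $\|Ah\|\asymp\|h\|_{-a}$.*

(ii) *There are initial guesses $x_0^{(l)}$ satisfying (A5) with $S=S_l\to0$, and indices $n_l$, such that the iterates (3) for exact data satisfy*

$$\|x^{(l)}_{k_{n_l}}\|\to\infty\quad(l\to\infty),\qquad F(x^{(l)}_{k_n})\ne0\quad\text{for }n\le n_l .$$

Thus, for $y^\delta=y$ and all sufficiently small $\delta$, depending on $l$ and $\tau$, the rule (4) does not stop the iteration before this growth has occurred.

The construction uses one slowly converging component, whose residual drives several oscillating components. Their frequencies differ slightly, so that the points of linearization stay apart. We can then prescribe $F'$ independently at each of these points.

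*Proof.* Since $\beta<\beta_*(\gamma)$, we can fix $\eta>0$ with

$$3\eta<1-\gamma-\beta\,\frac{a(1-\gamma)+u}b. \tag{21}$$

Let $N$ be a large member of the schedule. All constants below are independent of $N$.

*Step 1: the linear part.* Put

$$\phi=N^{-\gamma-\eta},\quad\lambda=N^{-1+\eta},\quad Q=\lceil\log_2N\rceil,\qquad\phi_0=\phi,\quad\phi_j=(1+2^{-j})\phi\quad(1\le j\le Q).$$

For $N\le k_n\le2N$ we have

$$m_n\phi\asymp N^{-\eta},\qquad\max\{\phi,\ \lambda/\phi,\ 1/(\lambda N)\}\le N^{-\eta}. \tag{22}$$

Choose $2Q+2$ eigenvectors of $L$ with $\ell^{-b}\asymp\phi$. This is possible because the number available grows like a positive power of $N$. Choose one more with $\ell^{-b}\asymp1/N$. Identify the span $\mathcal X^N$ of these vectors with the real Hilbert space $\mathbb C^{Q+1}\times\mathbb R$.

Let $B$ act on the $j$th complex coordinate as $\sigma_j=\sin(\phi_j/2)$, and on the last coordinate as $\sigma_*=c_*/N$. With $A=BL^s$ we have on $\mathcal X^N$

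$$\|Ah\|\asymp\|h\|_{-a},\qquad\|Ah\|\le C\phi^{a/b}\|h\|. \tag{23}$$

Write $z_k=Ax_k=Be_k=(\xi_k,\psi_k)$, and start from

$$\xi_0=0,\qquad\psi_0=\sigma_*^{1+p}/\log N .$$

Then (A5) holds with $S=1/\log N$.

Let $\bar\psi_k=P_k(\sigma_*^2)\psi_0$. Its decrements satisfy

$$\bar\psi_k-\bar\psi_{k+1}=\mu_{k+1}(\bar\psi_{k-1}-\bar\psi_k)+\omega_{k+1}\sigma_*^2\bar\psi_k .$$

As long as $\bar\psi_k\ge\psi_0/2$, they lie between $c\sigma_*^2\psi_0$ and $C(k+1)\sigma_*^2\psi_0$. Fixing $c_*$ small, we obtain for $k\le2N$

$$\psi_0/2\le\bar\psi_k\le\psi_0,\qquad cN^{-2}\psi_0\le\bar\psi_k-\bar\psi_{k+1}\le CN^{-1}\psi_0. \tag{24}$$

*Step 2: a prescribed sequence of models.* Define

$$Y_k=N^{-4}\psi_0e^{\lambda(k-N)},\qquad\bar\xi_k=Y_k\big(e^{\mathrm i\phi_jk}\big)_{j=0}^Q,\qquad\Phi_n=\Big(\big(-2\mathrm i\lambda\phi_j^{-1}\bar\xi_{k_n,j}\big)_{j=0}^Q,\ 0\Big).$$

We run (3) with $y^\delta=0$ as if $F(x_{k_n})=z_{k_n}$ and $F'(x_{k_n})=(I+D_n)A$. Here $D_n=0$ for $k_n<N$, and

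$$D_nh=\frac{\langle\Phi_n,h\rangle}{\|z_{k_n}\|^2}\,z_{k_n}\qquad\text{for }N\le k_n\le2N .$$

Step 3 shows that the denominators are positive, and Step 5 provides an operator with these values and derivatives.

For $k\le N$ we have $z_k=(0,\bar\psi_k)$. For $N\le k_n\le k<k_{n+1}$ we have $r_k=z_k+D_n(z_k-z_{k_n})$ and $D_n^*z_{k_n}=\Phi_n$. Hence

$$(\mathcal W_Bz)_k=-\alpha_kB^2f_k,\qquad f_k=\Phi_n+(D_n+D_n^*+D_n^*D_n)(z_k-z_{k_n}). \tag{25}$$

The vectors $\Phi_n$ are chosen so that $\bar\xi$ nearly solves this recursion. Indeed, by $4\sigma_j^2=2-2\cos\phi_j$, (2) and (22),

$$\begin{aligned}
(\mathcal W_B\bar\xi)_{k,j}&=\big[2\cosh(\lambda+\mathrm i\phi_j)-2+2d_k\sinh(\lambda+\mathrm i\phi_j)+\alpha_k\sigma_j^2\big]\bar\xi_{k,j}\\
&=\big[2\mathrm i\lambda\phi_j+O(\lambda\phi^3+\lambda^2+\phi/N)\big]\bar\xi_{k,j}
=2\mathrm i\lambda\phi_j\big(1+O(N^{-\eta})\big)\bar\xi_{k,j}.
\end{aligned}$$

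Also, both $\alpha_k\sigma_j^2/\phi_j^2$ and $\bar\xi_{k_n,j}/\bar\xi_{k,j}$ are $1+O(N^{-\eta})$. Regarding $\bar\xi_k$ as an element of $\mathcal X^N$, we get

$$\|(\mathcal W_B\bar\xi)_k+\alpha_kB^2\Phi_n\|\le C\sqrt Q\,N^{-\eta}\lambda\phi Y_k. \tag{26}$$

*Step 3: growth.* Let $\hat\xi=\xi-\bar\xi$ and $\hat\psi=\psi-\bar\psi$, and put

$$\Delta_k=\|\hat\xi_k\|+\phi^{-1}\|\hat\xi_k-\hat\xi_{k-1}\|,\qquad\Delta_k'=|\hat\psi_k|+N|\hat\psi_k-\hat\psi_{k-1}| .$$

We claim that, for large $N$ and $N\le k\le2N$,

$$\Delta_k\le N^{\eta/4}Y_N+N^{-\eta/2}Y_k,\qquad\Delta'_k\le Y_k. \tag{27}$$

At any index where (27) holds, we have

$$\|z_k\|\ge c(\psi_0+Y_k),\qquad\|z_k-z_{k-1}\|\le CN^{\eta/4}\phi\,(\psi_0+Y_k). \tag{28}$$

For the first bound, note that $\psi_k\ge\psi_0/4$ if $Y_k\le\psi_0/4$. Otherwise $Y_k>N^4Y_N/4$, so that $\Delta_k\le Y_k/2$ and $\|\xi_k\|\ge Y_k/2$. The second bound follows from (24), (27) and $\|\bar\xi_k-\bar\xi_{k-1}\|\le C\sqrt Q\,\phi Y_k$.

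Now $\Delta_N\le C\sqrt Q\,Y_N$ and $\Delta'_N=0$, so (27) holds at $N$. Assume it up to $k<2N$, and let $N\le k_n\le i<k_{n+1}$ with $i\le k$. By (22) and (28), we have $Y_i\le2Y_{k_n}$ and

$$\|z_i-z_{k_n}\|\le CN^{-3\eta/4}\|z_{k_n}\|,\qquad\|D_n\|\le C\sqrt Q\,\frac\lambda\phi\,\frac{Y_{k_n}}{\psi_0+Y_{k_n}}\le1. \tag{29}$$

Since $\|D_n\|\,\|z_{k_n}\|=\|\Phi_n\|$, (25) gives $\|f_i-\Phi_n\|\le C\sqrt Q\,N^{-3\eta/4}(\lambda/\phi)Y_i$. With (26), and because the last coordinate of $\Phi_n$ vanishes, it follows that

$$\|(\mathcal W_B\hat\xi)_i\|\le C\sqrt Q\,N^{-3\eta/4}\lambda\phi Y_i,\qquad|(\mathcal W_B\hat\psi)_i|\le CN^{-2-\eta}Y_i .$$

On $[N,2N]$, the quantity $T_k$ of Lemma 2 is comparable to $N\phi\Delta_k$ for $\hat\xi$, and to $\Delta'_k$ for $\hat\psi$. Using $\lambda\sum_{i\le k}Y_i\le Y_{k+1}$, that lemma yields

$$\Delta_{k+1}\le C\sqrt Q\,\big(Y_N+N^{-3\eta/4}Y_{k+1}\big),\qquad\Delta'_{k+1}\le CN^{-\eta}Y_{k+1}.$$

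As $Q=O(\log N)$, this proves (27) for large $N$. Hence (28) and the bound on $D_n$ in (29) hold throughout $[N,2N]$.

*Step 4: separation.* Let $k'<k$ be members of the schedule with $N\le k\le2N$. We show that

$$\|z_k-z_{k'}\|\ge cN^{-\eta}Y_k. \tag{30}$$

If $Y_k\le NY_N=N^{-3}\psi_0$, then (24) and (27) give $\psi_{k'}-\psi_k\ge cN^{-2}\psi_0-2Y_k\ge Y_k$.

Now let $Y_k>NY_N$. Then $\Delta_i\le2N^{-\eta/2}Y_k$ for $N\le i\le k$. If $k'<N$, we have $\xi_{k'}=0$ and $\|\xi_k\|\ge Y_k/2$, which suffices.

If $k'\ge N$, put $t=k-k'$. At least one of the angles $\phi_jt$ has distance at least $\frac14\min(1,\phi t)$ from $2\pi\mathbb Z$. For $\phi t\le1$, take $j=0$. For $\phi t>1$, there is a $j\in\{1,\dots,Q\}$ with $\phi_jt-\phi_0t\in[\frac12,1)$, and one of these two angles has the property. Looking at the corresponding coordinate gives

$$\|\bar\xi_k-\bar\xi_{k'}\|\ge c\min(1,\phi t)Y_k .$$

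On the other hand, the definition of $\Delta_i$ shows that

$$\|\hat\xi_k-\hat\xi_{k'}\|\le2\min(1,\phi t)\max_{k'\le i\le k}\Delta_i\le4N^{-\eta/2}\min(1,\phi t)Y_k .$$

Since $\phi t\ge cN^{-\eta}$ by (22), we obtain (30).

*Step 5: the operator.* Let $\rho_n=c'N^{-\eta}Y_{k_n}$ with a small constant $c'$. By (28) and (30), the closed balls $\mathcal B_{\rho_n}(z_{k_n})$, $N\le k_n\le2N$, are pairwise disjoint. They contain neither $0$ nor any $z_{k_n}$ with $k_n<N$.

Fix a smooth function $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. On $\mathcal X^N$ define

$$\Psi_N(z)=\sum_{N\le k_n\le2N}\chi\Big(\frac{\|z-z_{k_n}\|^2}{\rho_n^2}\Big)D_n(z-z_{k_n}).$$

Then $\Psi_N$ vanishes near $0$, and $\Psi_N(z_{k_n})=0$ and $\Psi_N'(z_{k_n})=D_n$ for all $k_n\le2N$.

The first and second derivatives of the $n$th summand are bounded by $C\|D_n\|$ and $C\|D_n\|/\rho_n$, independently of the dimension. As the supports are disjoint, (29) gives $\sup\|\Psi_N'\|\le C\sqrt Q\,N^{-\eta}$. The $\beta$-Hölder seminorm satisfies

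$$[\Psi_N']_\beta\le C\max_n\|D_n\|\rho_n^{-\beta}\le C\sqrt Q\,\frac\lambda\phi\,N^{\eta\beta}\psi_0^{-\beta},$$

where we used $Y^{1-\beta}/(\psi_0+Y)\le\psi_0^{-\beta}$.

Let $\Pi_N$ be the orthogonal projection onto $\mathcal X^N$. By (23), the $\beta$-Hölder seminorm of $x\mapsto\Psi_N'(\Pi_NAx)$ is at most

$$C\phi^{a\beta/b}[\Psi_N']_\beta\le C(\log N)^{3/2}\,N^{\gamma-1+3\eta+\beta(a(1-\gamma)+u)/b}.$$

By (21), this tends to zero as $N\to\infty$.

Choose $N_1<N_2<\dots$ in the schedule so sparse that the spaces $\mathcal X^{N_l}$ are mutually orthogonal, and so that these seminorms and the numbers $\sup\|\Psi'_{N_l}\|$ have total sum at most $K$. On all remaining eigenvectors let $B=\frac12L^{-b}$. Define

$$F(x)=Ax+\sum_l\Psi_{N_l}(\Pi_{N_l}Ax),\qquad R(x)=I+\sum_l\Psi'_{N_l}(\Pi_{N_l}Ax)\Pi_{N_l}.$$

Then (i) holds.

Start (3) at the initial guess of Step 1 with $N=N_l$. Up to step $2N$, the iterates stay in $\mathcal X^N$ and coincide with those of Step 2. Their residuals $F(x_{k_n})=z_{k_n}$ are nonzero by (24) and (28). The last member $k_{n_l}$ of the schedule in $[N,2N]$ is at least $3N/2$, since $\gamma<1$. As $\|A\|\le1$, (28) gives

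$$\|x_{k_{n_l}}\|\ge\|z_{k_{n_l}}\|\ge cN^{-4}\psi_0\exp(N^\eta/2)\to\infty .$$

This proves (ii). □

**Remark 3** For small $K$, this operator satisfies the hypotheses used in [5] for the restarted Newton–ν method. If $\beta>0$ and $\nu$ satisfies (13), Theorem 1 also applies to it. For large $l$ and $\tau$, the same initial guesses then give the rates of Theorem 1 with any schedule (12) whose exponent $\gamma'$ satisfies $\beta_*(\gamma')\le\beta$. The failure is therefore caused by the frequency of relinearization alone.

## 6 Examples

We verify the assumptions analytically for two problems; no numerical experiments are reported. In both cases (A2) is achieved by multiplying $F$ by a constant, which leaves $R$ unchanged. We take $\nu>1$ and assume (15).

**Example 1 (Parameter identification)** As in [5, 13], let $F(c)=U(c)$ be the solution of

$$-\Delta U+cU=f\ \text{ in }\Omega,\qquad U=g\ \text{ on }\partial\Omega .$$

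Here $\Omega$ is a smooth bounded domain of dimension at most three, $f\in L_2(\Omega)$, $g\in H^{3/2}(\partial\Omega)$, and $\mathcal X=\mathcal Y=L_2(\Omega)$. Suppose that $c^\dagger\ge0$ and that $U(c^\dagger)$ is bounded below by a positive constant.

Let $\mathcal A(c)=-\Delta+c$ on $H^2\cap H^1_0$. Then $F'(c)^*\zeta=-U(c)\mathcal A(c)^{-1}\zeta$. Hence (A1) holds with $a=2$ for $L^2=I-\Delta$ with Dirichlet conditions. Moreover,

$$R(c)^*\zeta=\mathcal A(c^\dagger)\Big[\frac{U(c)}{U(c^\dagger)}\,\mathcal A(c)^{-1}\zeta\Big].$$

The space $H^2(\Omega)$ is an algebra. Near $c^\dagger$, both $U(c)\in H^2$ and $\mathcal A(c)^{-1}:L_2\to H^2\cap H_0^1$ depend Lipschitz continuously on $c\in L_2$. Thus (A4) holds with $\beta=1$. For $-1<s\le0$ and $0<u\le2+2s$, the preconditioned ν-method needs no Newton loop. Under (A5) it reaches the error $O(\delta^{u/(2+u)})$ in $O(\delta^{-(2+s)/(2+u)})$ steps.

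**Example 2 (A nonlinear sensor)** On $L_2(0,1)$ let

$$F(x)=g\circ(Tx),\qquad(Tx)(t)=\int_0^tx(t')\,dt',\qquad g(z)=z+z|z|^{1/2}.$$

Here $R(x)$ is multiplication by $g'(Tx)/g'(Tx^\dagger)$. Since $g'\ge1$ and $\|Tx\|_\infty\le\|x\|$, condition (A4) holds with $\beta=1/2$. For $L=(T^*T)^{-1/2}$ we have $\|Ah\|\asymp\|h\|_{-1}$. Thus $a=1$, and (A5) amounts to $x^\dagger-x_0\in\mathcal X_u$; see [8, Section 8.4].

Let $u=1/3$. For $s=0$, Theorem 1 requires each linearization to be kept for at least $ck^{2/3}$ steps, and gives the error $O(\delta^{1/4})$ after $O(\delta^{-3/4})$ steps. For $s=-1/3$ we have $\beta_*(0)=1/2$. One may then relinearize in every step, and the same order of error is reached after $O(\delta^{-1/2})$ steps. Theorem 2 shows that the restriction for $s=0$ cannot be removed for the class (A1)–(A5); it makes no claim about this particular operator.

## References

[1] J.-F. Aujol, C. Dossal, and A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.*, 29:3131–3153, 2019.

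[2] J. J. Biesiadecki and R. D. Skeel. Dangers of multiple time step methods. *J. Comput. Phys.*, 109:318–328, 1993.

[3] H. Brakhage. On ill-posed problems and the method of conjugate gradients. In H. W. Engl and C. W. Groetsch, editors, *Inverse and Ill-posed Problems*, pages 165–175. Academic Press, 1987.

[4] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *Proc. 40th International Conference on Machine Learning*, 2023.

[5] H. Egger. Fast fully iterative Newton-type methods for inverse problems. *J. Inverse Ill-Posed Probl.*, 15, 2007.

[6] H. Egger. Semiiterative regularization in Hilbert scales. *SIAM J. Numer. Anal.*, 44:66–81, 2006.

[7] H. Egger and A. Neubauer. Preconditioning Landweber iteration in Hilbert scales. *Numer. Math.*, 101:643–662, 2005.

[8] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems.* Kluwer, 1996.

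[9] J. Gao, X. Lu, and L. Tian. Anderson-accelerated Landweber iteration with regularization guarantees for nonlinear ill-posed problems. arXiv:2611.33677, 2026.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[11] E. Hairer, C. Lubich, and G. Wanner. Geometric numerical integration illustrated by the Störmer–Verlet method. *Acta Numerica*, 12:399–450, 2003.

[12] M. Hanke. Accelerated Landweber iterations for the solution of ill-posed equations. *Numer. Math.*, 60:341–373, 1991.

[13] M. Hanke, A. Neubauer, and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.*, 72:21–37, 1995.

[14] S. Hubmer and R. Ramlau. Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional. *Inverse Problems*, 34:095003, 2018.

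[15] Q. Jin. On a class of frozen regularized Gauss-Newton methods for nonlinear inverse problems. *Math. Comp.*, 79:2191–2211, 2010.

[16] Q. Jin and Q. Huang. An adaptive heavy ball method for ill-posed inverse problems. *SIAM J. Imaging Sci.*, 17, 2024.

[17] Q. Jin and U. Tautenhahn. Inexact Newton regularization methods in Hilbert scales. *Numer. Math.*, 117:555–579, 2011.

[18] B. Kaltenbacher. Some Newton-type methods for the regularization of nonlinear ill-posed problems. *Inverse Problems*, 13:729–753, 1997.

[19] L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26:57–95, 2016.

[20] A. Rieder. On the regularization of nonlinear ill-posed problems via inexact Newton iterations. *Inverse Problems*, 15:309–327, 1999.

[21] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.*, 17(153):1–43, 2016.
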